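# Specificity for Subanalytic Dissimilarities: Cross-Entropy, KL Divergence and the Shuffle Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical models of shapes or images are often compared by their specificity, the mean distance from a model sample to the nearest training example. With Euclidean distance, specificity estimates a cross-entropy. The distances used for images, however, need not be metrics, and may vanish between different images. In this paper we find the large-numbers limit for every continuous subanalytic dissimilarity on compact spaces whose zero sets are non-empty and almost all null. The training examples are independent, with a continuous positive pdf. The expectation of the normalised log-specificity always tends to a cross-entropy, but with the training pdf transformed by a Markov kernel. We show that, in this limit, the model's own pdf always scores at least as well as any other if and only if this kernel is the conditional expectation given a subanalytic feature map. Specificity then estimates the KL divergence between features. This is so for every pseudometric in the class. Finally, we answer a question of Twining and Taylor about the shuffle distance, for images with distinct pixel values. The Euclidean form of the limit holds if shuffling takes almost every image out of the image space. On the full pixel cube, with a fixed shuffle radius, the wrong training pdf can win by a margin proportional to the number of pixels.

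## 1 Introduction

A generative model of shapes or images can be assessed by drawing samples from it, and measuring how far each lies from the training set. The mean of these distances is the specificity. It needs no ground truth, and so has also been used to compare the registrations from which models are built [19]. Twining and Taylor [18] gave it a theoretical basis, by relating its large-numbers limit to the cross-entropy between the model pdf and the training pdf.

Their derivation requires a translation invariant, monotonic function of Euclidean distance. They observed that the shuffle distance, which had already been used for images, is not of this kind. They conjectured that a relation of the same form might still hold approximately on the space of actual images. The same question arises for time warping, for distances minimised over deformations, and for distances between learned features. What does specificity estimate in these cases, and does a lower value still mean a better fit?

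The limit theorems known to us treat powers of a norm [3, 6, 13, 15, 21], distances on a submanifold [17], or, for quantisers, locally quadratic distortions [16]. They allow more general pdfs than we do. But in all of them the distance vanishes only on the diagonal, and its small sublevel sets are approximately rescaled copies of a convex body.

We answer both questions for continuous subanalytic dissimilarities with null zero sets, on compact spaces, when the training pdf $g$ is continuous and positive. No symmetry, invariance or triangle inequality is assumed. Theorem 1 gives the limit, in which the dimension is replaced by a rational exponent, a $\log\log n$ term may appear, and $g$ is replaced by a transform $Kg$. Theorem 2 shows that a score of this kind which never favours the wrong pdf must be the KL divergence of some feature. Section 3 computes $K$ for the shuffle distance, and gives cases in which the conjecture holds and cases in which it fails.

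The volume asymptotics of a single analytic sublevel set are classical [1, 20], and limiting measures on a zero set go back at least to Hwang [12]. The uniformity that we need comes from work of Comte, Lion and Rolin [7] and of Cluckers and Miller [4, 5]. The link between Markov projections and conditional expectations is also classical [8]. The functional $-\int f\log Kf$ that appears below has the form of the similarity-sensitive entropy studied by Leinster and Cobbold [14].

## 2 The Large-Numbers Limit for a General Dissimilarity

### 2.1 Derivation

Throughout, *subanalytic* means globally subanalytic. The class contains all semialgebraic functions, and all analytic functions restricted to compact boxes. It is closed under arithmetic, composition, and taking maxima or minima over subanalytic sets. The facts that we quote about it, and the meaning of *definable*, are given in the Appendix.

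Model samples lie in a set $\mathcal Y$, and training examples in a set $\mathcal X$. Both are compact and subanalytic, of pure positive dimension. They carry the Hausdorff measures of their dimensions, written $dy$, $dx$ or $|\cdot|$, and pdfs are taken with respect to these.

A *dissimilarity* is a continuous subanalytic function $\mathcal D:\mathcal Y\times\mathcal X\to[0,\infty)$ whose zero set $\{x:\mathcal D(y,x)=0\}$ is non-empty for every $y$, and null for almost every $y$. A point $x$ is a *hub* if $\{y:\mathcal D(y,x)=0\}$ has positive measure. When there are no hubs, almost every zero set is null by Fubini's theorem.

Let $x_1,x_2,\dots$ be independent, with a continuous positive pdf $g$. For a model pdf $f$, the integral specificities are:

$$
S_\lambda=\int f\rho_n^\lambda\,dy,\qquad S_{\log}=\int f\log\rho_n\,dy,\qquad\text{where: }\rho_n(y)=\min_{a\le n}\mathcal D(y,x_a). \tag{1}
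$$

The Voronoi cells of $\mathcal D$ need not be connected, or of small diameter, so we start from the sublevel sets instead. Let $V(y,t)=|\{x:\mathcal D(y,x)\le t\}|$, which is positive for $t>0$, and let $K_t(y,\cdot)$ be the uniform distribution on this set. For any kernel $K$ we write $Kh(y)=\int h(x)K(y,dx)$. The following is proved in the Appendix.

**Lemma 1.** *Let $\mathcal D$ be a dissimilarity.*

*(a) There are a rational $\kappa(y)\ge0$ and an integer $m(y)\ge1$, both constant on each part of a finite subanalytic partition of $\mathcal Y$, and a subanalytic $\delta:\mathcal Y\to(0,1]$, such that for $0<t\le1$:*

$$
\delta(y)\le\frac{V(y,t)}{\omega_y(t)}\le\frac1{\delta(y)},\qquad \omega_y(t)\doteq t^{\kappa}\Big(1+\log\frac1t\Big)^{m-1}. \tag{2}
$$

*Moreover $\kappa>0$ almost everywhere, and some negative power of $\delta$ is integrable.*

*(b) For every $y$, as $t\to0$, the ratio in (2) has a limit $c(y)$, and $K_t(y,\cdot)$ converges weakly to a probability measure $K(y,\cdot)$. Its support $Z_y$ lies in the zero set of $y$. The set $\{(y,x):x\in Z_y\}$ is subanalytic, and $Kh$ is definable for each polynomial $h$.*

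*(c) If there are no hubs, then $\sup_x|\{y:\mathcal D(y,x)\le t\}|\le Ct^b$ for some $C,b>0$.*

We define the typical spacing, and the rescaled distance, by:

$$
l_n(y)\doteq\big[n(\kappa^{-1}\log n)^{m-1}\big]^{-1/\kappa},\qquad \xi_n(y)\doteq\rho_n(y)/l_n(y).
$$

With $\gamma$ the Euler–Mascheroni constant, the normalised specificities are:

$$
\hat H_n(f)\doteq\gamma+\int f\log(c\,\xi_n^{\kappa})\,dy,\qquad R_{n,\lambda}(f)\doteq\int f\xi_n^\lambda\,dy. \tag{3}
$$

If $\kappa$ and $m$ are constant almost everywhere, then $R_{n,\lambda}=l_n^{-\lambda}S_\lambda$, and:

$$
\hat H_n=\kappa S_{\log}+\log n+(m-1)\log(\kappa^{-1}\log n)+\int f\log c\,dy+\gamma .
$$

**Theorem 1.** *For each dissimilarity there is a $\lambda_0>0$ such that the following hold, for $0<\lambda\le\lambda_0$, every continuous positive pdf $g$, and every square-integrable pdf $f$.*

*(i) Both $\hat H_n(f)$ and $R_{n,\lambda}(f)$ converge in distribution, and:*

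$$
\mathbb E\hat H_n(f)\to H(f,Kg)\doteq-\int f\log Kg\,dy, \tag{4}
$$

$$
\mathbb ER_{n,\lambda}(f)\to\int f\,\Gamma\Big(1+\frac\lambda\kappa\Big)(c\,Kg)^{-\lambda/\kappa}\,dy. \tag{5}
$$

*(ii) If there are no hubs, both converge almost surely to these limits. The convergence also holds in probability, uniformly over any set of pdfs $f$ that is compact in $L^2$.*

*If the lower bound in (2) holds almost everywhere with a constant in place of $\delta$, then every $\lambda>0$ is allowed.*

The uniformity means that the model may be fitted to the same training set, provided that it stays in a compact class. For Euclidean distance on a domain in $\mathbb R^d$, we have $\kappa=d$ and $m=1$ almost everywhere, $c$ is the volume of the unit ball, and $K$ is the identity. We then recover the constants of [18].

*Proof.* The statement is unaffected by rescaling $\mathcal D$, so take $\mathcal D\le1$. Discard the null set where $\kappa=0$. We take $n$ large, and write $C$ for constants that do not depend on $y$ or $n$. Let $F(y,s)$ be either $\kappa(y)\log s$ or $s^\lambda$, and put:

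$$
T_n=\int f(y)F(y,\xi_n(y))\,dy .
$$

Since $|\log c|\le\log(1/\delta)$ is square-integrable, it is enough to treat $T_n$.

*The law at one point.* For fixed $s>0$ we have $n\omega_y(sl_n)\to s^\kappa$. Hence, by Lemma 1(b):

$$
\mathbb P(\xi_n(y)>s)=\big(1-V(y,sl_n)K_{sl_n}g(y)\big)^n\to\exp\big(-c(y)Kg(y)s^\kappa\big). \tag{6}
$$

So $c\,Kg\,\xi_n^\kappa$ tends in law to a standard exponential variable $E$. We recall that $\mathbb E\log E=-\gamma$ and $\mathbb EE^{\lambda/\kappa}=\Gamma(1+\lambda/\kappa)$.

*Moments.* For $0<s,t\le1$, the definition of $\omega_y$ gives $\omega_y(st)\le Cs^{\kappa/2}\omega_y(t)$. Since $g$ is bounded above and away from zero, (2) gives:

$$
\mathbb P(\xi_n\le s)\le C\delta^{-1}s^{\kappa/2}\quad(s\le1),\qquad
\mathbb P(\xi_n>s)\le\exp(-\delta s^{\kappa/2}/C)\quad(s\ge1).
$$

(The second probability is zero if $sl_n>1$.) For $0<\alpha<\kappa/2$ it follows that $\mathbb E(\xi_n^\alpha+\xi_n^{-\alpha})\le C\delta^{-2\alpha/\kappa}$. By Lemma 1(a), we can fix $\alpha>0$, depending only on $\mathcal D$, so small that:

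$$
\int\mathbb E(\xi_n^\alpha+\xi_n^{-\alpha})\,dy\le C. \tag{7}
$$

Take $\lambda_0=\alpha/4$. Then:

$$
\int\mathbb E\,F(y,\xi_n)^4\,dy\le C. \tag{8}
$$

If the lower bound in (2) is uniform, all positive moments of $\xi_n$ are uniformly bounded, so (8) holds for every $\lambda>0$.

By (8), truncating $F$ at a high level changes $T_n$ by an amount that is small in $L^1$, uniformly in $n$. For truncated $F$ we can use (6) and dominated convergence. This proves (4) and (5).

*Convergence in distribution.* Fix $y_1,\dots,y_k$ and $s_1,\dots,s_k>0$, and let $U_n$ be the union of the sets $\{x:\mathcal D(y_i,x)\le s_il_n(y_i)\}$. Then $n|U_n|$ is bounded. For a polynomial $h$, the quantity $n\int_{U_n}h$ is a bounded definable function of the real variable $n$, by (F2) of the Appendix. It therefore converges. By uniform approximation, so does $n\int_{U_n}g$, and hence so does:

$$
\mathbb P(\xi_n(y_i)>s_i\text{ for all }i)=\Big(1-\int_{U_n}g\Big)^n .
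$$

The marginals are tight in $(0,\infty)$ by (6), so $(\xi_n(y_1),\dots,\xi_n(y_k))$ converges in law.

For truncated $F$, the variables $T_n$ are uniformly bounded, and their $k^{th}$ moments converge by dominated convergence over $\mathcal Y^k$. So they converge in law. Removing the truncation as before proves (i).

*Almost sure convergence.* Suppose that there are no hubs. Let $\Omega_a$ be the set of $y$ for which $x_a$ is the unique nearest example, and let $\rho_n'(y)$ be the second smallest dissimilarity. Put:

$$
L=F(y,\rho_n'/l_n)-F(y,\xi_n)\ge0 .
$$

Now $\rho_n'$ is at most the larger of the nearest-neighbour distances to two disjoint halves of the training set. So (8) gives $\mathbb E\int L^4\le C$.

Omitting $x_a$, while keeping $l_n$ fixed, changes $T_n$ by $\int_{\Omega_a}fL$. The Efron–Stein inequality [2] and Cauchy–Schwarz give:

$$
\operatorname{Var}T_n\le\mathbb E\sum_a\int_{\Omega_a}f^2\int_{\Omega_a}L^2\le C\|f\|_2^2\Big(\mathbb E\max_a|\Omega_a|\Big)^{1/2}.
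$$

By Lemma 1(c), $\max_a|\Omega_a|\le Ct^b+|\{\rho_n>t\}|$ for every $t>0$. Let $\kappa_*$ be the largest value of $\kappa$, and take $t=n^{-1/(2\kappa_*)}$. Since $l_n\le n^{-1/\kappa_*}$, (7) gives $\mathbb E|\{\rho_n>t\}|\le Cn^{-\alpha/(2\kappa_*)}$. Hence $\operatorname{Var}T_n\le C\|f\|_2^2\,n^{-\theta}$ for some $\theta>0$.

By Chebyshev's inequality and Borel–Cantelli, $T_n$ converges almost surely along $n_j=\lceil j^{2/\theta}\rceil$. For $n_j\le n\le n_{j+1}$, the monotonicity of $\rho_n$ gives:

$$
(1-o(1))\,\xi_{n_{j+1}}\le\xi_n\le(1+o(1))\,\xi_{n_j},
$$

uniformly in $y$. Since $F$ is a logarithm or a power, the whole sequence converges.

Finally, changing $f$ by at most $\varepsilon$ in $L^2$ changes $T_n$ by at most $\varepsilon\|F(\cdot,\xi_n)\|_2$, and changes its limit by at most $C\varepsilon$. A finite $\varepsilon$-net and (8) give the uniform statement. ∎

With hubs, the limit can be random. Take $\mathcal X=[0,1]$ and $\mathcal Y=[1,2]$, so that the model lies outside the data, and subtract from $|y-x|$ its minimum over $x$. This leaves $\mathcal D=1-x$. Then $n\rho_n$ is the same for all $y$, and has an exponential limit.

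### 2.2 The Meaning of $K$

From now on $\mathcal Y=\mathcal X$, and $f$ is also continuous and positive. The natural reference for a specificity is its value on a training set of the same size drawn from the model itself. Let $\rho_n^g$ and $\rho_n^f$ be the distances to training sets drawn from $g$ and from $f$. By Theorem 1:

$$
\Delta(f,g)\doteq\lim_{n\to\infty}\mathbb E\int f\kappa\log\frac{\rho_n^g}{\rho_n^f}\,dy=\int f\log\frac{Kf}{Kg}\,dy. \tag{9}
$$

If there are no hubs, the limit also holds almost surely, without the expectation. This comparison needs neither $c$ nor $m$. For constant $\kappa$, it is just $\kappa$ times a difference of log-specificities.

We call $\mathcal D$ *sound* if $\Delta(f,g)\ge0$ for all continuous positive pdfs $f$ and $g$. So soundness says only that a model never appears more specific to other data than to its own samples. This turns out to fix the form of the limit.

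**Theorem 2.** *For a dissimilarity on $\mathcal X\times\mathcal X$, the following are equivalent.*

*(a) $\mathcal D$ is sound.*

*(b) There is a subanalytic map $\phi$ on $\mathcal X$ such that $Kh=\mathbb E[h\mid\phi]$ almost everywhere, for every continuous $h$. The expectation is under the uniform distribution on $\mathcal X$.*

*(c) There is a subanalytic map $\phi$ on $\mathcal X$ such that $\Delta(f,g)=D_{KL}(\phi_*f,\phi_*g)$ for all continuous positive pdfs $f$ and $g$, where $\phi_*f$ is the distribution of $\phi$ under $f$.*

*Moreover, $\Delta=D_{KL}$ identically if and only if $K(y,\cdot)$ is the point mass at $y$ for almost every $y$.*

*Proof.* Under (b), $Kf/Kg$ is the density of $\phi_*f$ with respect to $\phi_*g$, evaluated at $\phi(y)$. This gives (c), and (c) gives (a) by Gibbs' inequality. Suppose then that $\mathcal D$ is sound.

*$K$ is a projection.* For continuous $h$, the function $f+\varepsilon(h-f\int h)$ is a positive pdf when $\varepsilon$ is small. Substituted for $g$ in (9), it gives a minimum at $\varepsilon=0$. Differentiating:

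$$
\int f\,\frac{Kh}{Kf}\,dy=\int h\,dx. \tag{10}
$$

This identity is unchanged by scaling $f$, so it holds for all continuous positive functions $f$. Taking $f=1$:

$$
\int Kh\,dy=\int h\,dx. \tag{11}
$$

So $K$ preserves the measure, and by Jensen's inequality it acts as a contraction on $L^2$. Now put $f=1+\varepsilon u$ in (10), with $u$ continuous, and differentiate again:

$$
\int(u-Ku)\,Kh\,dy=0 .
$$

Hence $K=K^*K$, and $K$ is an orthogonal projection.

Let $h$ be a monomial, and now put $u=Kh$. Then $Ku=u$ almost everywhere, and (11) gives:

$$
\iint(u(x)-u(y))^2K(y,dx)\,dy=2\int u^2-2\int u\,Ku=0 .
$$

There are countably many monomials, and their integrals determine a measure on $\mathcal X$. So for almost every $y$:

$$
K(x,\cdot)=K(y,\cdot)\quad\text{for }K(y,\cdot)\text{-almost every }x. \tag{12}
$$

We call such points $y$ *good*.

*The feature map.* By Lemma 1(b), $Z_y=Z_{y'}$ is a subanalytic equivalence relation. By (F1), its classes are the fibres of a subanalytic map $\phi$. For good $y$, (12) shows that $K(y,\cdot)$ is carried by the fibre through $y$. So $K$ fixes every bounded Borel function of $\phi$.

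Conversely, let $y$ and $y'$ be good, with $Z_y=Z_{y'}=Z$, and let $h$ be a monomial. Consider:

$$
A=\{x\in Z:Kh(x)=Kh(y)\},\qquad A'=\{x\in Z:Kh(x)=Kh(y')\}.
$$

Both sets are definable, and both are dense in $Z$ by (12). By (F1), each has the dimension of $Z$, whereas $Z\setminus A$ has smaller dimension. So they meet, and $Kh(y)=Kh(y')$. That is:

$$
y,y'\text{ good and }Z_y=Z_{y'}\quad\Longrightarrow\quad K(y,\cdot)=K(y',\cdot). \tag{13}
$$

Disintegrating the uniform distribution over $\phi$, we see that $Kh$ is almost everywhere a function of $\phi$. Polynomials are dense in $L^2$, so $K$ is the orthogonal projection onto the functions of $\phi$. This is (b).

For the last assertion, sufficiency is clear from (9). If $\Delta=D_{KL}$, then $\mathcal D$ is sound, and $Kf$ is a pdf by (11). Taking $g$ uniform gives $0=D_{KL}(f,g)-\Delta(f,g)=D_{KL}(f,Kf)$. So $Kf=f$ almost everywhere, for every $f$. ∎

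### 2.3 Particular Dissimilarities

#### 2.3.1 Metrics and Warps

**Corollary 3.** *Let $\mathcal D$ be a dissimilarity on $\mathcal X\times\mathcal X$.*

*(a) If the zero set of almost every $y$ is $\{y\}$, then $\Delta=D_{KL}$.*

*(b) If $\mathcal D$ is a pseudometric, it is sound. In this case $\Delta$ is the KL divergence between the images of $f$ and $g$ in the metric quotient.*

*(c) Let $\mathcal X$ be the unit ball of $\mathbb R^N$, and $G$ a compact group of orthogonal matrices. Let $\mathcal T\subset G$ be subanalytic, contain the identity, and be the closure of an open subset of $G$. Then:*

$$
\mathcal D(y,x)=\min_{M\in\mathcal T}\|My-x\|
$$

*is sound if and only if it is unchanged on replacing $\mathcal T$ by the closed group that it generates.*

*Proof.* (a) The support of $K(y,\cdot)$ lies in the zero set.

(b) In the metric quotient, with the image of the measure $dx$, the ball of radius $t$ about the class of $y$ has measure $V(y,t)$. By Lemma 1, $V(y,2t)/V(y,t)\to2^\kappa$. The Lebesgue differentiation theorem holds for any finite measure on a separable metric space whose doubling ratio has a finite upper limit at almost every point [11, §3.4]. Now $K_th(y)$ is the average over this ball of the conditional expectation of $h$ given the class. So $Kh$ is that conditional expectation, almost everywhere.

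(c) Sufficiency follows from (b). For necessity, let $\|y\|<1$. The set $\mathcal Ty$ is the closure of an open subset of the compact manifold $Gy$. Its $t$-neighbourhood has volume of order $t^{N-\dim Gy}$, and so has the part of that neighbourhood near any point of $\mathcal Ty$. Hence $Z_y=\mathcal Ty$.

If $\mathcal D$ is sound and $y$ is good, (12) gives $\mathcal Tx=\mathcal Ty$ for a dense set of $x\in\mathcal Ty$. By continuity, $\mathcal T\mathcal Ty=\mathcal Ty$. A closed subsemigroup of a compact group is a group, so $\mathcal Ty$ is the orbit of $y$ under the closed group generated by $\mathcal T$. By continuity again, this holds for every $y$. ∎

Part (b) covers the Procrustes distance, and the Hausdorff and Wasserstein distances between point clouds of fixed size. It also covers Euclidean distances between the features of a ReLU network, provided that the features are not constant on a set of positive measure. Part (c) shows that a distance of the stated form which forgives small rotations is sound only if it forgives large ones as well.

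#### 2.3.2 Other Distances

The triangle inequality is not necessary for soundness. Dynamic time warping between sequences in $[0,1]^N$ vanishes only when they agree after consecutive repeats are merged. For almost every $y$ this forces $x=y$, so $\Delta=D_{KL}$.

Nor does the zero set alone decide the matter. On the unit square, take:

$$
\mathcal D_1=|y_1-x_1|\,|y_2-x_2|,\qquad \mathcal D_2=|y_1-x_1|\,(1+|y_2-x_2|).
$$

The zero set of $\mathcal D_1$ is a cross, and the relation $\mathcal D_1=0$ is not transitive. But for interior $y$ we have $V(y,t)\sim4t\log(1/t)$, of which only $O(t)$ lies outside any fixed neighbourhood of $y$. So $\kappa=1$, $m=2$, and $\Delta=D_{KL}$.

In contrast, $\mathcal D_2$ is within a factor of two of a pseudometric. Its kernel lives on the line $x_1=y_1$, with density proportional to $1/(1+|y_2-x_2|)$. This contradicts (13), so $\mathcal D_2$ is not sound.

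## 3 The Shuffle Distance

Let an image have $N$ pixels, and let $B(p)$ be the set of neighbours of pixel $p$. We assume that $p\in B(p)$, and that the neighbour relation is symmetric. The usual choice is a ball of radius $r$. The shuffle distance is:

$$
\mathcal D(y,x)=\sum_p\min_{q\in B(p)}|y_p-x_q|. \tag{14}
$$

Theorem 4 and Proposition 5 apply equally to the symmetric version $\frac12(\mathcal D(y,x)+\mathcal D(x,y))$.

For a permutation $\pi$ of the pixels, let $y^\pi$ be the image with values $y_{\pi(p)}$, so that $(y^\sigma)^\pi=y^{\sigma\pi}$. The *admissible shuffles* are the permutations with $\pi(p)\in B(p)$ for all $p$. They form a set $\Pi$, which is closed under inverses.

### 3.1 Scaling with $n$, and Values of the Constants

Let the space of images $\mathcal X\subset\mathbb R^N$ be compact and subanalytic, of pure dimension $d\ge1$. Put $\Pi(y)=\{\pi\in\Pi:y^\pi\in\mathcal X\}$. At a smooth point $y$, let $v(y)$ be the $d$-dimensional volume of the unit $\ell_1$ ball in the tangent space.

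**Theorem 4.** *Suppose that almost every image in $\mathcal X$ has distinct pixel values. Then the shuffle distance is a dissimilarity without hubs, and almost everywhere:*

$$
\kappa=d,\quad m=1,\quad c(y)=|\Pi(y)|\,v(y),\quad Kg(y)=\frac1{|\Pi(y)|}\sum_{\pi\in\Pi(y)}g(y^\pi). \tag{15}
$$

*Hence, for $f$ and $g$ as in Theorem 1, almost surely:*

$$
d\,S_{\log}+\log n\to H(f,Kg)-\int f\log c\,dy-\gamma,
$$

$$
n^{\lambda/d}S_\lambda\to\Gamma\Big(1+\frac\lambda d\Big)\int f\,(c\,Kg)^{-\lambda/d}\,dy .
$$

*The second limit holds for small $\lambda>0$, and for all $\lambda>0$ if $\mathcal X$ is convex. In addition:*

*(a) If $\Pi(y)$ contains only the identity for almost every $y$, then $Kg=g$ and $\Delta=D_{KL}$. This is so for the section of $[0,1]^N$ by almost every affine subspace of dimension $1\le d<N$ that meets its interior.*

*(b) If $\mathcal X=[0,1]^N$, then $c=2^N|\Pi|/N!$, and $Kg$ is the pdf of a training image after a uniformly random admissible shuffle. The shuffle distance is then sound if and only if the neighbour relation is transitive.*

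*Proof.* The distance is continuous and semialgebraic, and vanishes on the diagonal. If it vanishes at $(y,x)$, every value of $y$ is a value of $x$. For given $x$ there are finitely many such $y$, so there are no hubs.

Let $y$ have distinct values, with smallest gap $\eta$. Suppose that (14) is at most $t<\eta/2$, and choose a minimising $q$ for each $p$. Two different pixels cannot choose the same $q$, since their values would then differ by at most $t$. So the choice is an admissible shuffle, and $\|x-y^\pi\|_1\le t$ for some $\pi\in\Pi$.

Conversely, if $\|x-y^\pi\|_1<\eta/2$ with $\pi\in\Pi$, then both $\mathcal D(y,x)$ and $\mathcal D(x,y)$ equal $\|x-y^\pi\|_1$. For small $t$, the sublevel set of either version is therefore the part of $\mathcal X$ lying in the disjoint $\ell_1$ balls of radius $t$ about the points $y^\pi$.

Balls with $y^\pi\notin\mathcal X$ eventually miss $\mathcal X$. For the others, we discard a null set of $y$, using the fact that singular sets and relative boundaries of subanalytic sets have lower dimension. Then $y$ and $y^\pi$ are smooth points, and $\pi$ carries a neighbourhood of $y$ in $\mathcal X$ onto a neighbourhood of $y^\pi$. It preserves both volume and $\ell_1$ distance, so each such ball contributes $(1+o(1))v(y)t^d$. This proves (15), and the limits follow from Theorem 1. If $\mathcal X$ is convex, the inequality $\mathcal D(y,x)\le\|y-x\|_1$ gives a uniform lower bound in (2).

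For (a), let $A$ be an affine subspace that is not invariant under $\pi$. Then $\{y\in A:y^\pi\in A\}$ is null in $A$. For $\pi$ other than the identity, invariance is a proper algebraic condition on $A$, since we can pass $A$ through a point $y$ while avoiding $y^\pi$. The identical equality of two pixels on $A$ is also a proper algebraic condition. This proves the claim about sections.

For (b), $v=2^N/N!$ and $\Pi(y)=\Pi$. If the relation is transitive, $\Pi$ is a group, and $K$ is the conditional expectation given the orbit.

Otherwise there is an *open triple*: pixels $p_1,p_2,p_3$ such that $p_2$ is a neighbour of the other two, which are not neighbours of each other. The transpositions $\sigma_1=(p_1p_2)$ and $\sigma_2=(p_2p_3)$ are admissible, but $\sigma_1\sigma_2$ is not. So $y^{\sigma_1\sigma_2}$ lies in $Z_{y^{\sigma_1}}$ but not in $Z_y$. Since $K(y,\cdot)$ has an atom at $y^{\sigma_1}$, (12) fails for almost every $y$. ∎

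Case (a) confirms the conjecture of [18], as an exact limit, with the $\ell_1$ ball in place of the Euclidean ball. In case (b), the scaling with $n$ survives, but the pdf being estimated has changed. In particular, subtracting the model entropy gives:

$$
\hat H_n(f)-H(f)\to D_{KL}(f,Kg).
$$

This is minimised by the model $f=Kg$, which generates shuffled images.

### 3.2 Comparison between the Estimates and the Correct Ranking

We next show that the failure in case (b) can be large. Take a grid with $H$ rows of $W$ pixels, and ball neighbourhoods of radius $r\ge1$. Any $\lfloor r\rfloor+2$ consecutive pixels in a row contain an open triple, namely the first, second and last. So there are at least $H\lfloor W/(\lfloor r\rfloor+2)\rfloor$ disjoint open triples. For fixed $r$ and $W\ge\lfloor r\rfloor+2$, this is at least a fixed fraction of $N$.

**Proposition 5.** *Let $\mathcal X=[0,1]^N$, suppose that there are $Q\ge1$ disjoint open triples, and let $\varepsilon>0$.*

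*(a) There are continuous positive pdfs $f$ and $g$, at total variation distance at least $1-\varepsilon$, with $\Delta(f,g)\le-Q\log2+\varepsilon$.*

*(b) There is a continuous positive pdf $g$ with the following property. Misregister each image by exchanging the values at $p_1$ and $p_2$ with probability $\frac12$, independently in each triple, and let $g'$ be the resulting pdf. Then:*

$$
H(g',Kg')\le H(g,Kg)-Q\log\tfrac32+\varepsilon,\qquad H(g')\ge H(g)+Q\log2-\varepsilon .
$$

In (b), with a perfect model in each case, the Euclidean log-specificity detects the damage, whereas the shuffle log-specificity reports an improvement.

*Proof.* Let $\psi$ be a continuous pdf, supported in a box so small and so placed that its images under all pixel permutations are disjoint. For a probability distribution $u$ on permutations, let $f_u$ be the pdf of $y^\sigma$, where $y\sim\psi$ and $\sigma\sim u$ are independent. For $y$ in the box:

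$$
f_u(y^\sigma)=u(\sigma)\psi(y),\qquad Kf_w(y^\sigma)=w(\sigma\Pi)\psi(y)/|\Pi| .
$$

Hence:

$$
H(f_u,Kf_w)=H(\psi)+\log|\Pi|-\sum_\sigma u(\sigma)\log w(\sigma\Pi). \tag{16}
$$

We use distributions that permute each triple independently, and fix all other pixels. The admissible permutations of one triple are $e$, $\sigma_1$ and $\sigma_2$. So the last term of (16) is a sum of $Q$ equal terms, each computed in the permutation group of three objects.

For (a), let $u$ be uniform on $\{\sigma_1,\sigma_2\}$, and let $w$ be the point mass at $e$. For $\sigma$ in the support of $u$, one triple gives $u(\sigma\Pi)=\frac12$ and $w(\sigma\Pi)=1$. So $\Delta(f_u,f_w)=-Q\log2$, although the two pdfs have disjoint supports.

For (b), let $u$ be uniform on the three even permutations. The random exchange turns it into the uniform distribution $u'$ on all six. On their respective supports, one triple gives $u(\sigma\Pi)=\frac13$ and $u'(\sigma\Pi)=\frac12$. So (16) falls by $Q\log\frac32$, while the entropy rises by $Q\log2$.

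To make the pdfs positive, mix each with a fraction $\tau$ of the uniform pdf. This commutes with $K$ and with the exchanges. The uniform component contributes $O(\tau\log(1/\tau))$ to each cross-entropy. The rest converges as $\tau\to0$ by dominated convergence, since in each case used $Kf_w$ is at least a constant multiple of $f_u$. ∎

On the cube there is a simple repair. Before measuring its distance to either training set, apply a uniformly random admissible shuffle to each model sample. The samples then have pdf $Kf$. By Theorem 1, the comparison (9) now tends to $D_{KL}(Kf,Kg)$, which is never negative.

### 3.3 Continuous Images

The pixel grid is essential to Theorem 4. Let $\mathcal X$ be a closed ball in the space of real trigonometric polynomials of some fixed positive degree on a flat torus. For $r>0$, replace (14) by:

$$
\mathcal D(y,x)=\int\min_{q\in B(p,r)}|y(p)-x(q)|\,dp .
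$$

**Proposition 6.** *For this one-sided distance, and any continuous positive $g$, almost surely, for almost every $y$, we have $\rho_n(y)=0$ for all large $n$.*

*Proof.* By Sard's theorem, almost every $y$ is a Morse function in the interior of $\mathcal X$. Consider the sharpened image $x_0=y-\eta\nabla^2y$, which is also in the interior for small $\eta>0$.

At each local maximum $p^*$ of $y$ we have $x_0(p^*)>y(p^*)$. So $\max_{B(p,r)}x_0>y(p)$ for all $p$ in a small open neighbourhood of $p^*$, chosen independently of $\eta$. Outside these neighbourhoods, $\max_{B(p,r)}y-y(p)$ has a positive lower bound, by compactness. So the same inequality holds there when $\eta$ is small. Treating the minima likewise:

$$
\min_{B(p,r)}x_0<y(p)<\max_{B(p,r)}x_0\quad\text{for all }p .
$$

These inequalities persist for all $x$ near $x_0$. By the intermediate value theorem, $\mathcal D(y,x)=0$ for all such $x$. The zero set of $y$ hence has positive probability, and eventually contains a training image. Fubini's theorem completes the proof. ∎

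So for these images the log-specificity is eventually $-\infty$, and no relation of the Euclidean form can hold.

## 4 Discussion and Conclusions

For the dissimilarities considered here, the large-numbers limit of specificity is governed by three things. The pair $(\kappa,m)$ gives the scaling with $n$, the function $c$ gives the normalising constant, and the kernel $K$ says which pdf is being compared with the model. Translation invariance and monotonicity play no part. Whether the comparison is sound depends only on $K$, and when it is sound, it is a KL divergence between features.

Any dissimilarity that vanishes on the diagonal also has a sound replacement, namely $\max_z|\mathcal D(y,z)-\mathcal D(x,z)|$. This is a subanalytic pseudometric whose zero sets lie in those of $\mathcal D$, so Corollary 3(b) applies.

For the shuffle distance, the outcome depends on the space of images. The conjectured relation holds when almost every image has distinct pixel values and is taken out of the space by shuffling. When shuffled images remain in the space, specificity can favour the wrong data, and the worse registration.

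Our results are limits, and we make no claim about how large $n$ must be in practice. They cover truncated Gaussian models, but not unbounded ones. They allow the model to be fitted to the training set within a compact class, but they require the training examples to be independent. Correspondences optimised jointly over the whole training set break that independence, and this case is not treated here.

## Appendix: Calculating the Volume of the Sublevel Sets

We use three published results.

**(F1)** The subanalytic sets form an o-minimal structure, and so do the sets obtained by adjoining the exponential function [10]. We call the latter *definable*. Each of the two classes has the following properties [9].

- It is closed under first-order definitions, and its sets decompose into finitely many $C^1$ cells.
- A bounded function of one variable has one-sided limits, including at infinity.
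- A non-empty set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$.
- A set fibred over a base of dimension $i$, with fibres of dimension at most $j$, has dimension at most $i+j$.
- The classes of an equivalence relation are the fibres of a map in the same class.

**(F2)** Let $h(p,x)$ be subanalytic, and integrable over $x\in\mathbb R^d$ for each $p$. Then $\int h(p,x)\,dx$ is a polynomial in subanalytic functions of $p$ and logarithms of positive such functions [4, 7]. In particular, it is definable.

**(F3)** (Rectilinearisation with parameters [5, Theorem 1.5].) Take finitely many subanalytic functions on a subanalytic set $E\subset\mathbb R^k\times\mathbb R^d$. Then $E$ has a finite subanalytic partition in which each piece either has fibres of dimension less than $d$, or has the following form. Its non-empty fibres are the images of a subanalytic family of analytic diffeomorphisms $\Phi_p$, defined on sets:

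$$
C_p\times(0,1)^{d-j},
$$

where $j$ is fixed, and $C_p$ is open with compact closure in $(0,1]^j$. The Jacobian of $\Phi_p$, and each given function composed with $\Phi_p$, has the form $a(p)s^\alpha u(p,s)$. Here $a$ is subanalytic, $s^\alpha$ is a monomial with rational exponents, and $|u|$ lies between two positive constants.

Up to a null set, a subanalytic set of dimension $d$ is a finite disjoint union of $C^1$ graphs over open subsets of $\mathbb R^d$. The area element of each graph is a positive subanalytic function $J$. So (F2) and (F3) can be applied to integrals over $\mathcal X$.

**Lemma 7.** *Let $G\ge0$ be a bounded subanalytic function on a subanalytic set $E\subset P\times\mathcal X$, and put $U(p,t)=|\{x\in E_p:G(p,x)\le t\}|$. Then $P$ has a finite subanalytic partition such that, on each part, one of the following holds.*

- *For each $p$, $U(p,t)=0$ for all small $t$.*
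- *The bounds (2) hold for $U$, with constants $\kappa\in\mathbb Q_{\ge0}$ and $m\ge1$, and a positive subanalytic $\delta(p)$. In this case $\kappa=0$ if and only if $U(p,0)>0$.*

We call $(\kappa,m)$ the *order* of $U$ at $p$, and say that the order is infinite in the first case.

*Proof.* Apply (F3) to $G$ and $J$ in each graph, and ignore the pieces with null fibres. On a remaining piece, $G=a(p)s^\alpha u$, and the volume element is $b(p)s^\beta u'\,ds$, with $b\ne0$. Partition $P$ according to which pieces have non-empty fibres, and which coefficients $a$ vanish.

There is a positive subanalytic $\eta_0(p)$ such that $C_p\subset[\eta_0,1]^j$, and $C_p$ contains a cube of side $\eta_0$. So the volume of $C_p$, and any fixed monomial in its coordinates, are bounded above and below by powers of $\eta_0$.

If $a=0$, the piece contributes its whole measure, for every $t$. This is bounded above by a constant, and below by a positive subanalytic function. The piece has order $(0,1)$.

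Otherwise there is a subanalytic $\eta(p)\in(0,1]$ such that its contribution lies between $\eta W(\eta t)$ and $\eta^{-1}W(t/\eta)$, where:

$$
W(t)=\int_{(0,1)^{d-j}}\mathbf 1\Big\{\prod_{i>j}s_i^{\alpha_i}\le t\Big\}\prod_{i>j}s_i^{\beta_i}\,ds .
$$

For $i>j$ we have $\alpha_i\ge0$, since $G$ is bounded, and $\beta_i>-1$, since the volume is finite. If all these $\alpha_i$ vanish, the piece contributes nothing for $t<\eta$. If not, substitute $s_i=\exp(-E_i/(\beta_i+1))$. This shows that $W(t)$ is a constant multiple of:

$$
\mathbb P\Big(\sum_{i>j}\frac{\alpha_i}{\beta_i+1}E_i\ge\log\frac1t\Big),
$$

where the $E_i$ are independent standard exponential variables.

Let $\kappa$ be the minimum of $(\beta_i+1)/\alpha_i$ over the indices with $\alpha_i>0$, and let $m$ be the number of indices that attain it. These indices give a gamma variable of shape $m$ and rate $\kappa$, and the remaining terms have lighter exponential tails. So $W(t)$ lies between constant multiples of $\omega(t)=t^\kappa(1+\log(1/t))^{m-1}$ on $(0,1]$.

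Since $\omega(\eta t)\ge\eta^\kappa\omega(t)$, the factors of $\eta$ can be absorbed into $\delta$. For $t\ge\eta$ the upper bound is immediate, because $U$ is bounded and $\omega(t)\ge\eta^\kappa$. Summing over the pieces, the order of $U$ is given by the smallest $\kappa$, and the largest $m$ that occurs with it. ∎

With no parameters, Lemma 7 shows that a bounded subanalytic $G\ge0$ which is positive almost everywhere satisfies:

$$
|\{G\le t\}|\le Ct^b\quad\text{for some }b>0. \tag{17}
$$

**Proof of Lemma 1.** (a) Apply Lemma 7 to $\mathcal D$. The order is finite because $V(y,t)>0$, and $\kappa>0$ wherever the zero set is null. Applying (17) to $\delta$ on $\mathcal Y$ shows that a negative power of $\delta$ is integrable.

(b) By (F2), the ratio in (2) is a definable function of $(y,t)$, and so is $K_th(y)$ for each polynomial $h$. For fixed $y$ both are bounded. By (F1) they have limits as $t\to0$, and these limits are definable in $y$. Polynomials are dense among continuous functions on $\mathcal X$, so $K_t(y,\cdot)$ converges weakly. The limit is carried by every closed sublevel set, hence by the zero set.

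To identify the support, consider:

$$
U(y,x,\varepsilon;t)=|\{x'\in\mathcal X:\|x'-x\|<\varepsilon,\ \mathcal D(y,x')\le t\}| .
$$

If $x\in Z_y$, weak convergence shows that $U/V$ stays away from zero as $t\to0$, for every $\varepsilon>0$. If $x\notin Z_y$, then $U/V\to0$ for small $\varepsilon$. So $x\in Z_y$ exactly when $U$ and $V$ have the same order for every $\varepsilon>0$. By Lemma 7, with parameter $(y,x,\varepsilon)$, this is a subanalytic condition on $(y,x)$.

(c) Let $k=\dim\mathcal X+1$, and define on $\mathcal Y^k$:

$$
G(y_1,\dots,y_k)=\min_x\max_i\mathcal D(y_i,x).
$$

Since there are no hubs, each set $\{y:\mathcal D(y,x)=0\}$ has dimension at most $\dim\mathcal Y-1$. The zero set of $G$ therefore has dimension at most:

$$
\dim\mathcal X+k(\dim\mathcal Y-1)<k\dim\mathcal Y .
$$

So $G>0$ almost everywhere, and (17) applies on $\mathcal Y^k$. For every $x$:

$$
|\{y:\mathcal D(y,x)\le t\}|^k\le|\{G\le t\}|\le Ct^b .
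$$

Taking $k^{th}$ roots completes the proof. ∎

## References

[1] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps, Volume II*. Birkhäuser, 1988.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback–Leibler divergence. arXiv:1907.00196, 2019.

[4] R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156:311–348, 2011.

[5] R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *Journal of Functional Analysis*, 264:1599–1642, 2013.

[6] P. Cohort. Limit theorems for random normalized distortion. *Annals of Applied Probability*, 14:118–143, 2004.

[7] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44:884–888, 2000.

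[8] R. G. Douglas. Contractive projections on an $L_1$ space. *Pacific Journal of Mathematics*, 15:443–462, 1965.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

[11] J. Heinonen, P. Koskela, N. Shanmugalingam, and J. T. Tyson. *Sobolev Spaces on Metric Measure Spaces*. Cambridge University Press, 2015.

[12] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 8:1177–1182, 1980.

[13] L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 23:95–101, 1987.

[14] T. Leinster and C. A. Cobbold. Measuring diversity: the importance of species similarity. *Ecology*, 93:477–489, 2012.

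[15] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36:2153–2182, 2008.

[16] J. Li, N. Chaddha, and R. M. Gray. Asymptotic performance of vector quantizers with a perceptual distortion measure. *IEEE Transactions on Information Theory*, 45:1082–1091, 1999.

[17] M. D. Penrose and J. E. Yukich. Limit theory for point processes in manifolds. *Annals of Applied Probability*, 23:2161–2211, 2013.

[18] C. Twining and C. J. Taylor. Specificity as a graph-based estimator of cross-entropy and KL divergence. In *Proceedings of BMVC*, 2006.

[19] C. J. Twining et al. Evaluating registration without ground truth. arXiv:2002.10534, 2020.

[20] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[21] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28:139–149, 1982.
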